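# Simulation-Based Calibration Checking for Intractable Posteriors: Two Computable Test Quantities Certify a Black-Box Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based calibration checking (SBC) can expose any error in a computed posterior if the test quantity is the ratio of the correct density to the computed one. That ratio is unavailable for a sampler that returns only draws. We construct a substitute from the draws and the unnormalized posterior density, and pair it with a second, simpler test quantity. Both have exactly uniform ranks when the sampler is correct. We prove that they make SBC complete in polynomial time whenever the log posterior is Lipschitz and most of its mass is covered by $k$ unknown log-concave pieces. For every sampler, the two mean ranks bound the average per-dataset error of any chosen posterior marginals. They also bound the total variation error of the joint distribution after a local refinement of the draws. The number of simulations does not depend on the model, and the number of posterior draws is linear in $k$, which we show is necessary. Already for $k=2$, computing the posterior takes exponential time, and so does checking it without the simulated parameter. The construction also yields an error certificate that is valid with no assumption on the shape of the posterior.

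## 1. Introduction

Simulation-based calibration checking (SBC; Cook et al., 2006; Talts et al., 2018; Modrák et al., 2025) tests a posterior sampler on data simulated from the model. A failed check is evidence of an error. This paper asks what a passed check can guarantee, and at what computational cost.

We fix a Bayesian model with an arbitrary data space and parameter space $\Theta=[0,1]^d$, and write $\pi_y=\pi_{\rm post}(\cdot\mid y)$. We can evaluate a positive function $\gamma_y\propto\pi_y$, such as the joint density $\pi_{\rm joint}(y,\cdot)$. A *sampler* is any Markov kernel $y\mapsto\phi_y$, and we can only draw from it. One simulation consists of

$$
(\theta_0,y)\sim\pi_{\rm joint},\qquad \theta_1,\dots,\theta_M\overset{\rm iid}{\sim}\phi_y .
$$

Given $y$, the simulated parameter $\theta_0$ is an exact posterior draw, independent of the others. We drop the subscript when $y$ is fixed, and write $\mathrm{TV}$ for total variation distance.

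### 1.1. The density ratio as a test quantity

Modrák et al. (2025) showed that errors on different datasets can cancel in a rank histogram. Their Theorem 6 shows that no cancellation occurs for the test quantity $\pi/\phi$. They set this quantity aside as impractical and recommended the likelihood as a default.

Ranks ignore factors that depend only on $y$, so the numerator can be replaced by $\gamma$. The obstacle is the denominator, a density in $d$ dimensions known only through draws.

Our starting point is a known defect of Chib's (1995) marginal likelihood estimator. That estimator divides $\gamma(\theta)$ by an estimate of $\pi(\theta)$, built from Markov chain runs in which more and more coordinates are held fixed. Neal (1999) pointed out that it fails when the chain does not move between modes. The denominator then reflects where the chain has been, not where the posterior is. For SBC, this is the denominator we want.

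### 1.2. Proposed test quantities

**Grid.** Cut $\Theta$ into $m^d$ equal cells. Let $X$ be the set of their centers and $[\theta]$ the center of the cell containing $\theta$. We identify a distribution on $X$ with the corresponding piecewise constant density. Let $p$ be the distribution on $X$ proportional to $\gamma$, and let $\rho=\mathrm{TV}(\pi,p)$.

**Reduced runs.** For $0\le j<d$, let $K_j$ be a Markov kernel on $X$ that preserves $p$ and does not change the first $j$ coordinates. Put $K=K_0K_1\cdots K_{d-1}$. The *refined sampler* $\phi^+$ draws $\theta\sim\phi$ and applies $K$ to $[\theta]$.

Our default is the *Metropolis run of length $T$*, $K_j=T^{-1}\sum_{t=0}^{T-1}P_j^t$. A step of $P_j$ from $x$ proposes a move to a neighbor $z$ in one of the $2d$ axis directions, chosen uniformly. The move is rejected if it leaves $X$ or changes one of the first $j$ coordinates. Otherwise it is accepted with probability $\frac12\min\{1,\gamma(z)/\gamma(x)\}$.

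**Local approximations.** We turn a point $\theta$ into a random distribution $R$ on $X$ by growing a tree. A node at depth $j$ is a prefix $u=(u_1,\dots,u_j)$ and holds a list of grid points that begin with $u$. The root holds $[\theta]$. A node at depth $j<d$ with a nonempty list is expanded as follows.

1. Repeat $n$ times independently: pick a point of the list uniformly and apply $K_j$.
2. Give the child $(u,v)$ those results whose coordinate $j+1$ equals $v$. Label the edge to that child with the fraction of the $n$ results it received.

Define $R(x)$ as the product of the labels on the path to $x$, or zero if the path meets an empty list. Nodes are expanded on demand and stored. Drawing from $R$, or evaluating it exactly at a point, therefore takes at most $d$ expansions.

**The first test quantity.** Build independent local approximations $R^0,\dots,R^M$ from $\theta_0,\dots,\theta_M$. Independently draw $x_l\sim R^l$ and $U_l\sim\mathrm{uniform}(0,1)$. For a small $\tau>0$, set

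$$
f_l=\log\gamma(x_l)-\log\sum_{i=0}^M R^i(x_l)+\tau U_l,\qquad l=0,\dots,M. \tag{1}
$$

The rank $N_f$ is the number of $l\ge1$ with $f_l<f_0$.

**The second test quantity.** Let $\psi_1,\dots,\psi_J$ be real functions of $(\theta,y)$ that are of interest, for example the individual parameters. Let $\mathcal A$ consist of all sets $\{\psi_i\le t\}$ and their complements. Then

$$
D(\mu,\nu)=\sup_{A\in\mathcal A}\,\bigl(\mu(A)-\nu(A)\bigr)
$$

is the largest difference between $\mu$ and $\nu$ in any of the $J$ distribution functions. Take $M'$ further draws from $\phi$ and refine each one, obtaining empirical distributions $\hat\phi$ and $\hat\phi^+$. Let $g$ be the indicator of a set in $\mathcal A$ that maximizes $\hat\phi^+(A)-\hat\phi(A)$. The rank $N_g$ is that of $g(\theta_0)$ among $g(\theta_1),\dots,g(\theta_M)$, with ties broken at random.

### 1.3. Practical considerations

We trust the generator and the code for $\gamma$, and nothing about the sampler. It is never asked for a density or rerun on a modified model.

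The quantity $f$ detects errors that survive refinement, such as missing modes and wrong mode weights. The quantity $g$ detects errors in $\psi_1,\dots,\psi_J$ that refinement repairs.

The construction also applies to discrete parameters. There one takes $\Theta=X$, so that $\rho=0$.

### 1.4. Importance of computable test quantities

To our knowledge, no earlier test quantity has a polynomial-time guarantee against all black-box samplers on a class of posteriors that cannot themselves be computed efficiently. Theorem 5 gives such a guarantee for $f$ and $g$. Theorem 7 shows that its linear dependence on the number of modes, measured in posterior draws, is optimal among all polynomial-time checks.

Section 2 reviews earlier work and Section 3 states the guarantees. Section 4 gives lower bounds through three case studies, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Related work

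The relevant literature concerns rank-based checks, error bounds from simulated data, and the theory of multimodal sampling.

### 2.1. Rank-based and discriminative checks

Cockayne et al. (2022) study calibration for all test quantities that depend only on the parameters, a condition that the prior satisfies. Lemos et al. (2023) obtain a sufficient condition by ranging over all data-dependent reference points. Yao and Domke (2023) learn a test statistic by classification and obtain lower bounds on divergences, which are tight for an optimal classifier. These results do not bound the work needed to find a quantity that detects a given error.

Statistics that depend symmetrically on the pooled sample, as (1) does, are familiar from multivariate forecast verification (Gneiting et al., 2008).

### 2.2. Error bounds from simulated data

Grosse et al. (2016), Cusumano-Towner and Mansinghka (2017) and Domke (2021) use exact posterior draws to estimate or bound a symmetrized Kullback–Leibler divergence. They need the sampler's density or access to its internal weights or transitions. Theorem 3 adapts their cancellation of the normalizing constant to a density reconstructed from draws.

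Wang et al. (2023) obtain lower bounds on the error of an approximation by running short Markov chains from it. Our quantity $g$ uses that idea, and $f$ supplies what is needed for an upper bound.

### 2.3. Multimodal distributions

Sampling mixtures without advice can take exponentially many density evaluations (Ge et al., 2018). Koehler et al. (2025) show that local chains succeed when started from sufficiently many *exact* draws. Lee and Santana-Gijzen (2025) sample from a trusted warm start for every component, under a condition on tilted masses. We have one exact draw per dataset, and the remaining draws are the object under test.

Gay et al. (2025) test identity to a mixture with known components and weights, using conditional draws from the tested distribution. We use neither. Xu (2026) estimates missing mass by searching for modes, with an error that depends on the completeness of the search.

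### 2.4. Miscellaneous

Our local approximations combine Chib's reduced runs with resample-move particle methods (Gilks and Berzuini, 2001), whose unbiasedness and telescoping error decomposition are standard (Del Moral, 2004). Fixing coordinates one at a time is the self-reduction of Jerrum et al. (1986). The grid walk goes back to Applegate and Kannan (1991). Lemma 2 rests on an inequality of Miclo (1997), used as in the theory of locally stationary distributions (Liu et al., 2024).

## 3. Theoretical results

Theorems 1–3 hold for every model and every choice of reduced runs. Theorems 4 and 5 identify when their error terms become small at polynomial cost.

**Definition 1 (Rank excess).** For a fixed dataset, $\Delta_f=\mathbb E[N_f/M\mid y]-\frac12$. Its average over datasets is $\bar\Delta_f$, which SBC estimates by a sample mean. We define $\Delta_g$ and $\bar\Delta_g$ likewise.

**Definition 2 (Memory of a reduced run).** Let $p_j(\cdot\mid x)$ be $p$ conditioned on agreeing with $x$ in the first $j$ coordinates. For $C\ge1$, put

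$$
\eta_j(C)=\sum_{x,z\in X}p(x)\bigl(K_j(x,z)-C\,p_j(z\mid x)\bigr)_+ .
$$

For $C,C'\ge1$, put

$$
\beta=\eta_0(C)+\sum_{j=1}^{d-1}\eta_j(C')+\frac d2\sqrt{\frac{mC'}{n}} .
$$

A small $\eta_j(C)$ means that a run usually spreads over at least about a fraction $1/C$ of its target. The run does not have to mix. The constants $C$ and $C'$ appear only in the analysis.

### 3.1. Correctness

No choice of tuning parameters can distort the ranks of a correct sampler.

**Theorem 1 (Uniform ranks).** *If $\phi=\pi$, then $N_f$ and $N_g$ are each uniform on $\{0,\dots,M\}$.*

### 3.2. Sensitivity

**Theorem 2 (Mean ranks measure the error).** *For every dataset, every sampler and $M\ge2C$,*

$$
\tfrac12\mathrm{TV}(\pi,\phi^+)-\Bigl(\tfrac32\rho+2\beta+\frac{2C}{M\tau}+\frac\tau2\Bigr)\ \le\ \Delta_f\ \le\ \mathrm{TV}(\pi,\phi), \tag{2}
$$

$$
D(\pi,\phi)\ \le\ 2\Delta_g+2\,\mathrm{TV}(\pi,\phi^+)+\sqrt{8\log(2eJ)/M'} . \tag{3}
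$$

In words, an error that survives refinement pushes the rank for $f$ upward on every dataset, so errors on different datasets add up. The error term in (2) does not involve $\phi$. The bound therefore holds even if the sampler visits regions where the reduced runs behave badly.

### 3.3. Certifying a sampler

A user may not know whether $\beta$ is small. The same simulation gives an upper bound that does not require this knowledge. Let $Q=M^{-1}\sum_{l=1}^M R^l$, draw $\theta'$ from the piecewise constant density $Q$, and set

$$
B=\left(1-\frac{\gamma(\theta')\,Q([\theta_0])}{\gamma(\theta_0)\,Q([\theta'])}\right)_+\in[0,1].
$$

**Theorem 3 (Certificate).** *For every dataset and every sampler,*

$$
\mathrm{TV}(\pi,\phi^+)\ \le\ \mathbb E[B\mid y]\ \le\ 2\,\mathrm{TV}(\pi,\phi)+4\rho+2\beta+\sqrt{C/M}.
$$

Any upper confidence limit for $\mathbb EB$ is thus an upper confidence limit for the average error of the refined sampler. Poor tuning can make this limit uninformative, but cannot make it invalid.

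### 3.4. Posteriors with few modes

**Definition 3 (Log-concave cover).** A density $\pi$ has a *$(k,s)$ cover* if there are log-concave functions $\mu_1,\dots,\mu_k$, each satisfying $0\le\mu_i\le\pi$, such that $\int(\pi-\sum_i\mu_i)_+\le s$.

The pieces may overlap or repeat, and the procedure is not told what they are. Below, Lipschitz constants refer to the maximum norm. Examples include the following.

- A mixture of $k$ log-concave densities has a $(k,0)$ cover.
- A density that is log-concave on each of $k$ convex sets, whose union has mass $1-s$, has a $(k,s)$ cover.
- Suppose $\log\pi$ is $G$-Lipschitz and $\pi$ is log-concave given $d_0$ of its coordinates, as in many hierarchical regressions. Then $\pi$ has a $(3\lceil G\rceil^{d_0},0)$ cover. To see this, cut those coordinates into cells of width $1/\lceil G\rceil$. On each cell, use three copies of $e^{-1/2}\pi$ with those coordinates set to the cell's center.

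A *$j$-slice* is a subset of $X$ obtained by fixing the first $j$ coordinates.

**Theorem 4 (Bounds on memory).**

1. *Suppose $K_j$ is reversible. Let $\kappa_j$ be the $p$-weighted average, over $j$-slices, of the sum of the squared eigenvalues of $K_j$ on the slice. Then $\eta_j(C)\le\kappa_j/(4C)$.*
2. *Suppose $\log\gamma$ is $G$-Lipschitz, $\pi$ has a $(k,s)$ cover and $m\ge\max\{G,2\}$. Then $\rho\le G/m$, and Metropolis runs of length $T$ satisfy*

$$
\eta_j(C)\le s+\frac Gm+\frac kC+\sqrt{\frac{120\,k\,m^2d^4\log m}{T}} .
$$

Part 1 needs no convexity or smoothness. The number $\kappa=\max_j\kappa_j$ is an effective count of the metastable states of the reduced runs. Taking $\tau$ of order $\varepsilon$, $M$ of order $\kappa/\varepsilon^3$ and $n$ of order $\kappa md^3/\varepsilon^3$ makes the error term in (2) of order $\varepsilon+\rho$.

### 3.5. Completeness in polynomial time

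**Theorem 5 (Efficient completeness).** *Let $0<\varepsilon\le1$ and $G\ge1$. Suppose that, for almost every $y$, $\log\gamma_y$ is $G$-Lipschitz and $\pi_y$ has a $(k,s_y)$ cover, where $\mathbb Es_y\le\varepsilon/(24d)$. Use Metropolis runs, $\tau=\varepsilon/2$, and*

$$
M=\left\lceil\frac{768k}{\varepsilon^3}\right\rceil,\qquad
M'=\left\lceil\frac{8\log(2eJ)}{\varepsilon^2}\right\rceil,\qquad
m=\left\lceil\frac{24dG}{\varepsilon}\right\rceil,
$$

$$
n=\left\lceil\frac{3456\,kmd^3}{\varepsilon^3}\right\rceil,\qquad
T=\left\lceil\frac{70000\,km^2d^6\log m}{\varepsilon^2}\right\rceil .
$$

*Then a simulation uses $M+M'$ draws from the sampler, and a number of operations and function evaluations polynomial in $d,G,k,J,1/\varepsilon$. For every sampler:*

1. $\frac12\mathbb E\,\mathrm{TV}(\pi_y,\phi_y^+)-\varepsilon\le\bar\Delta_f\le\mathbb E\,\mathrm{TV}(\pi_y,\phi_y)$.
2. $\mathbb E\,D(\pi_y,\phi_y)\le4\bar\Delta_f+2\bar\Delta_g+5\varepsilon$.
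3. $\mathbb E\,\mathrm{TV}(\pi_y,\phi_y^+)\le\mathbb EB\le2\,\mathbb E\,\mathrm{TV}(\pi_y,\phi_y)+\varepsilon$.
4. *If the sampler itself ends with a Metropolis run, with no coordinates fixed and of length $T'\ge2d^2T^2(G+d\log m)/\varepsilon^2$, then $\mathrm{TV}(\phi_y,\phi_y^+)\le\varepsilon$.*

Every distance is computed for a single dataset before averaging. Part 2 concerns the original, unrefined sampler. For the samplers in part 4, the mean rank determines the average total variation distance to the posterior within a factor of two and an additive $O(\varepsilon)$, even when the mixing time is exponential.

**Corollary.** *In the setting of Theorem 5, run $S\ge\log(2/\alpha)/(2\varepsilon^2)$ simulations. Report a failure if the sample mean of $N_f/M$ or of $N_g/M$ exceeds $\frac12+\varepsilon$. A correct sampler fails with probability at most $\alpha$. Any sampler with*

$$
\mathbb E\,\mathrm{TV}(\pi_y,\phi_y^+)\ge6\varepsilon\qquad\text{or}\qquad\mathbb E\,D(\pi_y,\phi_y)\ge17\varepsilon
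$$

*fails with probability at least $1-\alpha$.*

## 4. Analytical case studies

The following examples show which features of Theorem 5 are unavoidable. They apply to adaptive, randomized procedures of any kind. As above, $\gamma_y$ is available through evaluations and its normalizing constant is unknown.

### 4.1. Setup

Let $d\ge3$ and $G=40d$. Divide $\Theta$ into $2^d$ *boxes*, identified with their centers $c\in\{\frac14,\frac34\}^d$. The first coordinate separates them into a left and a right half. For a set $\mathcal S$ of *marked* boxes, define

$$
\log\gamma_{\mathcal S}(\theta)=\max\Bigl\{0,\ \max_{c\in\mathcal S}G\bigl(\tfrac15-\|\theta-c\|_\infty\bigr)\Bigr\},
$$

and let $\pi_{\mathcal S}\propto\gamma_{\mathcal S}$. This density has a $G$-Lipschitz logarithm and a $(|\mathcal S|+1,0)$ cover.

Each marked box has unnormalized mass at least $4^{-d}e^{3d}\ge5^d$, as one sees by integrating over $\|\theta-c\|_\infty\le\frac18$. If $\mathcal S$ is nonempty, the unmarked boxes together therefore have probability at most $5^{-d}$.

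### 4.2. A hidden mode - Case study 1

Suppose one box $c$ is marked, uniformly at random, and the dataset is an opaque label for it.

**Theorem 6 (The simulated parameter is needed).**

1. *For any algorithm that makes $q$ evaluations of $\gamma_{\{c\}}$, the total variation distance from its output law to $\pi_{\{c\}}$ is at least $1-5^{-d}-(q+1)2^{-d}$ on average over $c$.*
2. *A diagnostic given uniform draws and $q$ density evaluations distinguishes $\gamma_{\{c\}}$ from $\gamma_\emptyset$ with advantage at most $q2^{-d}$.*

The uniform sampler is exact for $\gamma_\emptyset$. For $\gamma_{\{c\}}$, it misstates the probability of the left half by almost $\frac12$. Theorem 5 applies with $k=2$, so on this class checking a sampler by SBC is exponentially cheaper than building one.

### 4.3. Many modes - Case study 2

Now allow the check to call the generator, to draw from the sampler at any dataset, and to evaluate $\gamma_y$ anywhere.

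**Theorem 7 (Linearly many draws are needed).** *Let $1\le r\le2^{d-3}$ be an integer. Consider the models whose posteriors have $40d$-Lipschitz logarithms and $(4r+1,0)$ covers. Suppose that on each such model a check, with probability at least $\frac23$, accepts the correct sampler and rejects any sampler that misstates the probability of the left half by at least $\frac15$ on every dataset. If it makes at most $q$ calls, at most $q_\phi$ of them to the sampler, then*

$$
q_\phi\ge\frac r3\qquad\text{or}\qquad q\ge\frac{2^d}{54\,r}.
$$

At fixed accuracy and confidence, and for $k$ polynomial in $d$, polynomial-time checking therefore needs $\Omega(k)$ posterior draws in total. The corollary uses $O(k)$.

Taking $r$ near $2^{d/2}$ shows that, without a restriction on the modes, every complete check needs $\Omega(2^{d/2})$ calls. This holds even when only one marginal is of interest.

### 4.4. Memorized draws - Case study 3

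Let $\pi$ be uniform, and let $\phi$ be uniform on $N$ points drawn once from $\pi$. Then $\mathrm{TV}(\pi,\phi)=1$. Yet, averaged over those points, $q$ draws from $\phi$ can be coupled with exact draws unless a point repeats, which has probability at most $q^2/N$.

Since $N$ is arbitrary, no check with a fixed budget can certify all unrefined samplers in total variation. This is why Theorem 5 uses $D$ for $\phi$ and $\mathrm{TV}$ for $\phi^+$.

## 5. Conclusions

### 5.1. Choosing test quantities

When the likelihood can be evaluated and the posterior has a moderate number of modes, the search for a sensitive test quantity can be replaced by a construction. The resulting check has exact null ranks and a guarantee against every sampler. We suggest reporting the mean of $B$ alongside the ranks, because its interpretation does not depend on knowing the number of modes.

### 5.2. Limitations

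Theorem 5 is a complexity result. Its polynomial has high degree, and we have not run numerical experiments. Theorems 1–3 allow faster kernels and smaller tuning parameters, but their practical performance remains to be studied. We claim optimality only for the dependence of the number of draws on $k$.

The guarantees are averages over simulated datasets and do not cover an atypical observed dataset. The method needs a trusted unnormalized density, and Theorem 5 needs a bounded parameter space.

### 5.3. Implications for other diagnostics

Theorem 6 applies to $\widehat R$ (Vehtari et al., 2021), to Stein discrepancies (Gorham and Mackey, 2017), and to any search for missing modes through evaluations of the target. Derivatives do not help, because $\gamma_{\{c\}}$ is locally constant outside the marked box. Access to the simulated parameter thus gives SBC an exponential advantage over these diagnostics in the worst case.

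## Appendix A: Formal arguments and proofs

The dataset is fixed until the proof of Theorem 5. Distributions on $X$ are row vectors. A Markov kernel increases neither the $\ell^1$ norm of a signed measure nor the mass of its positive part.

**Proof of Theorem 1.** If $\phi=\pi$, then $\theta_0,\dots,\theta_M$ are independent and identically distributed. The construction (1) treats them symmetrically, so $f_0,\dots,f_M$ are exchangeable. The $U_l$ exclude ties almost surely, so $N_f$ is uniform. Given the auxiliary draws, $g(\theta_0),\dots,g(\theta_M)$ are also exchangeable, and random tie-breaking makes $N_g$ uniform. ∎

The next lemma contains everything we use about the tree.

**Lemma 1 (Local approximations).** *If the root holds $x$, then $\mathbb E[R\mid x]=K(x,\cdot)$. If moreover $x\sim p$, then $\mathbb ER=p$ and*

$$
\mathbb E\sum_z\bigl(R(z)-Cp(z)\bigr)_+\le\beta .
$$

*Proof.* Let $r(u)$ be the product of the labels on the path to $u$. Let $R_j$ be the mixture, with weights $r(u)$, of the uniform distributions on the lists at depth $j$. Then $R_0=\delta_x$ and $R_d=R$. If $\xi_{u,1},\dots,\xi_{u,n}$ are the points generated at a node $u$ of depth $j-1$, then

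$$
R_j=\sum_u\frac{r(u)}n\sum_{l=1}^n\delta_{\xi_{u,l}} .
$$

Given the tree to depth $j-1$, this has mean $R_{j-1}K_{j-1}$. Both claims about means follow.

Now let $x\sim p$. Put $K_d=I$, so that $\eta_d(C')=0$, and let $\Xi_j=R_j-R_{j-1}K_{j-1}$. Telescoping gives $R-K(x,\cdot)=\sum_{j=1}^d\Xi_jK_j\cdots K_d$. Hence

$$
\|R-K(x,\cdot)\|_1\le\sum_{j=1}^d\|\Xi_jK_j\|_1 .
$$

Define $\bar K_j(\xi,z)=\min\{K_j(\xi,z),\,C'p_j(z\mid\xi)\}$. Both $R_j$ and $R_{j-1}K_{j-1}$ have mean $p$, so

$$
\mathbb E\|\Xi_j(K_j-\bar K_j)\|_1\le2\eta_j(C').
$$

For the remaining part, condition on the tree to depth $j-1$. If $z$ has prefix $u$, only node $u$ contributes to $(\Xi_j\bar K_j)(z)$. The contribution is $r(u)$ times a centered average of $n$ independent terms. Since $\bar K_j(\xi,z)\le C'p_j(z\mid z)$, bounding the variance by the second moment gives

$$
\mathbb E\bigl|(\Xi_j\bar K_j)(z)\bigr|\le r(u)\sqrt{\frac{C'}n\,p_j(z\mid z)\,\mathbb E\bar K_j(\xi_{u,1},z)} .
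$$

Over the points $z$ with prefix $u$, the values $p_j(z\mid z)$ sum to $m$, and the values $\mathbb E\bar K_j(\xi_{u,1},z)$ sum to at most one. The Cauchy–Schwarz inequality and $\sum_ur(u)=1$ give $\mathbb E\|\Xi_j\bar K_j\|_1\le\sqrt{mC'/n}$. The positive part of a difference of distributions carries half its norm, so

$$
\mathbb E\sum_z\bigl(R(z)-K(x,z)\bigr)_+\le\sum_{j=1}^{d-1}\eta_j(C')+\frac d2\sqrt{\frac{mC'}n}.
$$

Finally, $K(x,\cdot)-Cp=(K_0(x,\cdot)-Cp)K_1\cdots K_{d-1}$. The positive part of this measure has expected mass at most $\eta_0(C)$. Adding the two bounds completes the proof. ∎

**Proof of Theorem 2.** By symmetry, $\Delta_f=\Pr(f_1<f_0)-\frac12$. This would be zero if $\theta_0$ were drawn from $\phi$, which proves the upper bound in (2).

*Removing the simulated parameter from the denominator.* Replace $[\theta_0]$ by a draw from $p$. This changes $\Delta_f$ by at most $\rho$. Let $L$ be uniform on $\{1,\dots,M\}$, and put

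$$
a=x_0,\qquad b=x_L,\qquad w=Q/p,\qquad\zeta=2C/M\le1 .
$$

Given $R^1,\dots,R^M$, the points $a$ and $b$ are independent with laws $p$ and $Q$.

If $R^0(z)>2Cp(z)$, then $R^0(z)\le2(R^0(z)-Cp(z))$. Lemma 1 therefore gives $\Pr(R^0(a)>2Cp(a))\le2\beta$. Outside this event, using also $R^0(b)\ge0$,

$$
f_0-f_L\ge\log w(b)-\log(w(a)+\zeta)+\tau(U_0-U_L).
$$

Let $F(t)=\Pr(\tau(U_L-U_0)<t)-\frac12$. This function is odd, nondecreasing and $1/\tau$-Lipschitz, and it equals $\frac12$ for $t\ge\tau$. Put

$$
t(a,b)=\log\frac{w(b)+\zeta}{w(a)+\zeta}.
$$

Since $\mathbb E\log(1+\zeta/w(b))\le\zeta\,\mathbb E[1/w(b)]\le\zeta$, we obtain

$$
\Delta_f\ge\mathbb EF(t(a,b))-\rho-2\beta-\zeta/\tau. \tag{4}
$$

*Symmetrization.* Because $t$ is antisymmetric and has the sign of $w(b)-w(a)$,

$$
\mathbb E[F(t(a,b))\mid Q]=\frac12\sum_{a,b}p(a)p(b)\,|w(b)-w(a)|\,F(|t(a,b)|).
$$

If $|t(a,b)|<\tau$, the inequality between the logarithmic and arithmetic means gives $|w(b)-w(a)|\le\frac\tau2(w(a)+w(b)+2\zeta)$. In every case, then,

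$$
|w(b)-w(a)|\,F(|t(a,b)|)\ge\tfrac12|w(b)-w(a)|-\tfrac\tau4\bigl(w(a)+w(b)+2\zeta\bigr).
$$

As $w$ has mean one under $p$, Jensen's inequality gives

$$
\sum_{a,b}p(a)p(b)|w(b)-w(a)|\ge\sum_bp(b)|w(b)-1|=2\,\mathrm{TV}(p,Q).
$$

It follows that $\mathbb E[F(t(a,b))\mid Q]\ge\frac12\mathrm{TV}(p,Q)-\frac\tau2$. By Lemma 1, $\mathbb EQ=\phi^+$. Convexity then gives $\mathbb E\,\mathrm{TV}(p,Q)\ge\mathrm{TV}(\pi,\phi^+)-\rho$. Substituting in (4) proves (2).

*The second quantity.* Let $A$ be the selected set. Random tie-breaking gives $2\Delta_g=\mathbb E[\pi(A)-\phi(A)]$. With $\xi=D(\hat\phi,\phi)+D(\hat\phi^+,\phi^+)$, the choice of $A$ implies $\phi^+(A)-\phi(A)\ge D(\phi^+,\phi)-2\xi$. Hence

$$
\pi(A)-\phi(A)\ge D(\pi,\phi)-2\,\mathrm{TV}(\pi,\phi^+)-2\xi .
$$

An empirical distribution function from $M'$ independent draws has uniform error above $t$ with probability at most $2e^{-2M't^2}$ (Massart, 1990). A union bound and integration show that each term of $\xi$ has second moment at most $\log(2eJ)/(2M')$. Thus $2\,\mathbb E\xi\le\sqrt{8\log(2eJ)/M'}$, which proves (3). ∎

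**Proof of Theorem 3.** The point $\theta_0$ is independent of $(Q,\theta')$. Viewing $Q$ as a density,

$$
\mathbb E[B\mid Q]=\iint\bigl(\pi(a)Q(b)-Q(a)\pi(b)\bigr)_+\,da\,db=\mathrm{TV}(\pi\otimes Q,\,Q\otimes\pi).
$$

This is at least $\mathrm{TV}(\pi,Q)$ by marginalization, and at most $2\,\mathrm{TV}(\pi,Q)$ by the triangle inequality. The lower bound follows from $\mathbb EQ=\phi^+$ and convexity.

For the upper bound, let $Q^*$ be built like $Q$ from $M$ independent roots with law $p$. Couple each such root with $[\theta_l]$ so that they differ with probability at most $\mathrm{TV}(\pi,\phi)+\rho$. Use the same tree when they agree. Then $\mathbb E\,\mathrm{TV}(Q,Q^*)\le\mathrm{TV}(\pi,\phi)+\rho$.

Let $\bar Q\le Q^*$ be the average of the truncations $\min\{R,Cp\}$ of the local approximations in $Q^*$. Lemma 1 gives $\mathbb E\bar Q\le p$ and $\sum_z(p-\mathbb E\bar Q)(z)\le\beta$. Also $\operatorname{Var}\bar Q(z)\le Cp(z)^2/M$. Therefore

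$$
\mathbb E\,\mathrm{TV}(p,Q^*)\le\beta+\sum_z\mathbb E\bigl(\mathbb E\bar Q(z)-\bar Q(z)\bigr)_+\le\beta+\tfrac12\sqrt{C/M}.
$$

The triangle inequality through $p$ and $Q^*$ finishes the proof. ∎

For Metropolis runs we need three more lemmas. The Dirichlet form of $P_j$ is

$$
\mathcal E_j(v)=\frac12\sum_{x,z}p(x)P_j(x,z)(v(x)-v(z))^2=\frac1{4d}\sum_{\{x,z\}}\min\{p(x),p(z)\}(v(x)-v(z))^2,
$$

where the last sum is over pairs of neighbors in a common $j$-slice.

**Lemma 2 (Local equilibrium).** *Let $\nu$ be a distribution on $X$, let $K_j$ be the Metropolis run of length $T$, and let $h=\nu K_j/p$. Then $\mathcal E_j(\sqrt h)\le\mathrm{KL}(\nu\|p)/T$.*

*Proof.* Write $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. Under any distribution, $\operatorname{Ent}h\ge\operatorname{Var}\sqrt h$. Indeed, after scaling to $\mathbb Eh=1$, Jensen's inequality gives

$$
\mathbb E[h\log h]\ge-2\log\mathbb E\sqrt h\ge1-(\mathbb E\sqrt h)^2 .
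$$

Let $h_t=\nu P_j^t/p$. Reversibility gives $h_{t+1}=P_jh_t$, so

$$
\operatorname{Ent}_ph_t-\operatorname{Ent}_ph_{t+1}=\sum_xp(x)\operatorname{Ent}_{P_j(x,\cdot)}h_t\ge\sum_xp(x)\operatorname{Var}_{P_j(x,\cdot)}\sqrt{h_t}\ge\mathcal E_j(\sqrt{h_t}).
$$

For the last step, write each variance as a sum over pairs, keep the pairs containing $x$, and use $P_j(x,x)\ge\frac12$. Now sum over $t<T$ and use the convexity of $(a,b)\mapsto(\sqrt a-\sqrt b)^2$. ∎

**Lemma 3 (Poincaré inequality on a slice).** *Let $\log\mu$ be concave and $G$-Lipschitz on $\Theta$, with $\mu\le p$ on $X$ and $m\ge G$. For every $j$-slice $H$ with $j<d$ and every function $v$,*

$$
\min_{c\in\mathbb R}\sum_{x\in H}\mu(x)(v(x)-c)^2\le60\,m^2d^3\,\mathcal E_j(v).
$$

*Proof.* We use two published results.

- Let $\mu$ be log-concave on a convex body of diameter $\ell$, partitioned into measurable sets $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge t$. Then $\int_{S_3}\mu\ge(2t/\ell)\min\{\int_{S_1}\mu,\int_{S_2}\mu\}$ (Lovász and Simonovits, 1993).
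- A finite reversible chain with conductance $\Phi$ has spectral gap at least $\Phi^2/2$ (Sinclair and Jerrum, 1989).

The slice $H$ is the grid of a unit cube of dimension $d'=d-j$, on which $\mu$ is log-concave. Given $A\subset H$, apply the first result with $S_1$ the union of the cells of $A$, and let $t\to0$.

The integral of $\mu$ over the face between neighbors $x,z$ is at most $e^{1/2}m^{1-d'}\min\{\mu(x),\mu(z)\}$. Its integral over the cell of $x$ is at least $e^{-1/2}m^{-d'}\mu(x)$. Therefore

$$
\sum_{\substack{x\in A,\ z\in H\setminus A\\ \text{neighbors}}}\min\{\mu(x),\mu(z)\}\ge\frac2{em\sqrt d}\min\Bigl\{\sum_A\mu,\ \sum_{H\setminus A}\mu\Bigr\}.
$$

The chain on $H$ defined like $P_j$, but with target $\mu$, thus has conductance at least $(2emd^{3/2})^{-1}$. Its gap is at least $(60m^2d^3)^{-1}$. Since $\mu\le p$, its unnormalized Dirichlet form is at most $\mathcal E_j$. ∎

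**Lemma 4 (Passing to the grid).** *Under the assumptions of Theorem 4(2), $\rho\le G/m$. Moreover, $p=\nu_0+\nu_1+\dots+\nu_k$ with nonnegative terms, where $\nu_0(X)\le s+G/m$ and each nonzero $\nu_i$ with $i\ge1$ is bounded above by a function $\mu$ as in Lemma 3.*

*Proof.* Discard pieces that vanish identically. If none remain, take $\nu_0=p$. Replace each remaining $\mu_i$ by $\theta\mapsto\sup_a\mu_i(a)e^{-G\|\theta-a\|_\infty}$. This function is log-concave, has a $G$-Lipschitz logarithm, and lies between $\mu_i$ and $\pi$. So the pieces still form a $(k,s)$ cover.

Let $Z=\sum_{x\in X}\pi(x)$. Then $p=\pi/Z$ on $X$ and $Z\le m^de^{G/(2m)}$. Hence $m^dp([\theta])\ge e^{-G/m}\pi(\theta)$, which gives $\rho\le G/m$.

The function $W=\min\{\pi,\sum_i\mu_i\}$ also has a $G$-Lipschitz logarithm, so

$$
\frac1Z\sum_{x\in X}W(x)\ge e^{-G/m}(1-s)\ge1-s-G/m .
$$

On $X$, set $\nu_i=\mu_iW/(Z\sum_l\mu_l)\le\mu_i/Z$ and $\nu_0=p-W/Z$. ∎

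**Proof of Theorem 4.** For part 1, use $(a-Cb)_+\le a^2/(4Cb)$. On a slice $H$, reversibility gives

$$
\sum_{x,z\in H}p(x)\frac{K_j(x,z)^2}{p(z)/p(H)}=p(H)\sum_{x,z\in H}K_j(x,z)K_j(z,x).
$$

The last sum is the trace of $K_j^2$ on $H$. Summing over slices proves the claim.

For part 2, take the decomposition in Lemma 4. Fix a $j$-slice $H$ and $x\in H$, and put

$$
h=K_j(x,\cdot)/p,\qquad w_i=\nu_i(H),\qquad b_i(x)=\sum_{z\in H}h(z)\nu_i(z).
$$

Then $\sum_{i=0}^kb_i(x)=1$. By invariance, $\sum_{x\in H}p(x)b_i(x)=w_i$.

Call $i\ge1$ *heavy* if $w_i\ge p(H)/C$, and *light* otherwise. For heavy $i$, the mean $\bar h_i=b_i(x)/w_i$ is at most $C/p(H)$. Thus $\sum_{\rm heavy}\bar h_i\nu_i\le Cp_j(\cdot\mid x)$ on $H$, and

$$
\sum_z\bigl(K_j(x,z)-Cp_j(z\mid x)\bigr)_+\le b_0(x)+\sum_{\rm light}b_i(x)+\frac12\sum_{\rm heavy}\sum_{z\in H}\nu_i(z)|h(z)-\bar h_i| . \tag{5}
$$

Averaged over $x\sim p$, the first two terms contribute at most $s+G/m$ and $k/C$.

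For the third term, let $h'$ be an independent copy of $h$ under $\nu_i/w_i$ on $H$. Factoring $h-h'$ as a difference of squares and applying Cauchy–Schwarz gives

$$
\mathbb E|h-\bar h_i|\le\mathbb E|h-h'|\le\sqrt{8\,\bar h_i\operatorname{Var}\sqrt h}.
$$

By Lemmas 3 and 4, $w_i\operatorname{Var}\sqrt h\le60m^2d^3\mathcal E_j(\sqrt h)$. Since $\sum_{i\ge1}\sqrt{b_i(x)}\le\sqrt k$, the third term in (5) is at most $\sqrt{120km^2d^3\mathcal E_j(\sqrt h)}$.

Lemma 2 gives $\mathcal E_j(\sqrt h)\le T^{-1}\log(1/p(x))$. The entropy of $p$ is at most $d\log m$, so Jensen's inequality completes the proof. ∎

**Proof of Theorem 5.** Take $C=24k/\varepsilon$ and $C'=dC$, so that $M\ge2C$. Theorem 4 gives $\rho\le\varepsilon/24$ and

$$
\mathbb E\beta\le d\,\mathbb Es_y+\frac{dG}m+\frac kC+\frac{dk}{C'}+d\sqrt{\frac{120km^2d^4\log m}T}+\frac d2\sqrt{\frac{mC'}n}.
$$

Each of the six terms is at most $\varepsilon/24$, so $\mathbb E\beta\le\varepsilon/4$.

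The error term in (2) then has mean at most $\varepsilon(\frac1{16}+\frac12+\frac18+\frac14)<\varepsilon$, which proves part 1. Part 2 follows from part 1 and (3). The error term in Theorem 3 has mean at most $\varepsilon(\frac16+\frac12+32^{-1/2})<\varepsilon$, which proves part 3. Computing $f$, $g$ and $B$ takes $O((M^2n+M')dT)$ Metropolis steps and $J$ sorts of the auxiliary draws.

For part 4, let $h=\phi/p$. Since $p\ge e^{-G}m^{-d}$, Lemma 2 gives

$$
\mathcal E_j(\sqrt h)\le\mathcal E_0(\sqrt h)\le(G+d\log m)/T'.
$$

By reversibility and Cauchy–Schwarz,

$$
\mathrm{TV}(\phi P_j,\phi)\le\frac12\sum_{x,z}p(x)P_j(x,z)|h(x)-h(z)|\le\sqrt{2\mathcal E_j(\sqrt h)}\le\frac\varepsilon{dT}.
$$

The kernel $K$ is a mixture of products of at most $dT$ such steps. Contraction and the triangle inequality give $\mathrm{TV}(\phi K,\phi)\le\varepsilon$. ∎

**Proof of the corollary.** A correct sampler has $\bar\Delta_f=\bar\Delta_g=0$. Under either alternative, parts 1 and 2 give $\max\{\bar\Delta_f,\bar\Delta_g\}\ge2\varepsilon$. By Hoeffding's inequality, each one-sided deviation of a sample mean by $\varepsilon$ has probability at most $e^{-2S\varepsilon^2}\le\alpha/2$. ∎

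## Appendix B: Formal analysis of the case studies

**Proof of Theorem 6.** Run the procedure with every evaluation answered by $1$. Its queries and output are then independent of $c$. The run agrees with the run on $\gamma_{\{c\}}$ unless a query lies in box $c$, which has probability at most $q2^{-d}$. This proves part 2.

Counting the output as one more query, the output lies in box $c$ with probability at most $(q+1)2^{-d}$. That box has posterior probability at least $1-5^{-d}$, which proves part 1. ∎

**Proof of Theorem 7.** Let $y$ be uniform on a set of size $4^d$. Independently for each $y$, choose the following uniformly at random:

- a set $\mathcal B_y$ with $r$ boxes in each half;
- one of the two halves, and a set $\mathcal X_y$ of $2r$ further boxes in that half;
- a box $c_y\in\mathcal B_y\cup\mathcal X_y$.

If $c_y\in\mathcal B_y$, put $\mathcal B'_y=\mathcal B_y$. Otherwise, form $\mathcal B'_y$ by substituting $c_y$ for a uniformly chosen member of $\mathcal B_y$ in the same half. The construction is invariant under permutations of the boxes within a half, and under exchange of the halves. Hence $c_y$ is uniform on $\mathcal B'_y$ given $\mathcal B'_y$.

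We compare two random instances.

- In instance 0, the posterior and the sampler both equal $\pi_{\mathcal B'_y}$.
- In instance 1, the posterior is $\pi_{\mathcal B_y\cup\mathcal X_y}$ and the sampler is $\pi_{\mathcal B_y}$.

In each, density calls return the function $\gamma_{\mathcal S}$ for the posterior's marked set. In instance 1, the sampler gives each half probability $\frac12$, while the posterior gives one half at least $\frac34-5^{-d}$. The check's acceptance probabilities on the two instances must therefore differ by at least $\frac13$.

We couple the two runs. Generator calls return the same $y$. The first such call for $y$ returns the same point of box $c_y$, unless the draw falls in an unmarked box. Sampler calls that fall in marked boxes pick corresponding members of $\mathcal B'_y$ and $\mathcal B_y$, and the same position within the box. Following the run on instance 0, the two runs agree unless one of four events occurs.

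1. The generator returns some dataset twice. This has probability at most $q^24^{-d}$.
2. A draw falls in an unmarked box in either instance. This has probability at most $2\cdot5^{-d}$ per draw.
3. A sampler call at $y$ picks $c_y$. This has probability at most $1/(2r)$ per call.
4. A density call at $y$ falls in $(\mathcal B_y\cup\mathcal X_y)\setminus\mathcal B'_y$. This set has $2r$ boxes. Given the entire run on instance 0, its law is invariant under permutations of the boxes outside $\mathcal B'_y$ within each half. So the probability is at most $2r/(2^{d-1}-r)\le8r2^{-d}$ per call.

We may assume $q\le2^d$, since otherwise there is nothing to prove. Each call is exposed to only one of events 2 and 4, so

$$
\frac13\le\frac{q_\phi}{2r}+9qr2^{-d}.
$$

One of the two terms is at least $\frac16$, which is the claim. ∎

## References

Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. *STOC*.

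Chib, S. (1995). Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association* 90.

Cockayne, J., Graham, M. M., Oates, C. J., Sullivan, T. J. and Teymur, O. (2022). Testing whether a learning procedure is calibrated. *Journal of Machine Learning Research* 23.

Cook, S. R., Gelman, A. and Rubin, D. B. (2006). Validation of software for Bayesian models using posterior quantiles. *Journal of Computational and Graphical Statistics* 15.

Cusumano-Towner, M. and Mansinghka, V. (2017). AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. *NeurIPS*.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Domke, J. (2021). An easy to interpret diagnostic for approximate inference: Symmetric divergence over simulations. arXiv:2103.01030.

Gay, W., He, W., Kocurek, N. and O'Donnell, R. (2025). Sampling and identity-testing without approximate tensorization of entropy. arXiv:2506.23456.

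Ge, R., Lee, H. and Risteski, A. (2018). Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.

Gilks, W. R. and Berzuini, C. (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. *Journal of the Royal Statistical Society B* 63.

Gneiting, T., Stanberry, L. I., Grimit, E. P., Held, L. and Johnson, N. A. (2008). Assessing probabilistic forecasts of multivariate quantities, with an application to ensemble predictions of surface winds. *TEST* 17.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.

Grosse, R. B., Ancha, S. and Roy, D. M. (2016). Measuring the reliability of MCMC inference with bidirectional Monte Carlo. *NeurIPS*.

Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

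Koehler, F., Lee, H. and Vuong, T.-D. (2025). Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*.

Lee, H. and Santana-Gijzen, M. (2025). Sampling from multimodal distributions with warm starts: Non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977.

Lemos, P., Coogan, A., Hezaveh, Y. and Perreault-Levasseur, L. (2023). Sampling-based accuracy testing of posterior estimators for general inference. *ICML*.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

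Miclo, L. (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités* XXXI.

Modrák, M., Moon, A. H., Kim, S., Bürkner, P., Huurre, N., Faltejsková, K., Gelman, A. and Vehtari, A. (2025). Simulation-based calibration checking for Bayesian computation: The choice of test quantities shapes sensitivity. *Bayesian Analysis* 20. arXiv:2211.02383.

Neal, R. M. (1999). Erroneous results in "Marginal likelihood from the Gibbs output". Note, University of Toronto.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82.

Talts, S., Betancourt, M., Simpson, D., Vehtari, A. and Gelman, A. (2018). Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.

Vehtari, A., Gelman, A., Simpson, D., Carpenter, B. and Bürkner, P.-C. (2021). Rank-normalization, folding, and localization: An improved $\widehat R$ for assessing convergence of MCMC. *Bayesian Analysis* 16.

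Wang, Y., Kasprzak, M. and Huggins, J. H. (2023). A targeted accuracy diagnostic for variational approximations. arXiv:2302.12419.

Xu, J. (2026). Mode collapse is cheap to detect: A ground-truth-free pre-flight check for neural samplers. arXiv:2609.26272.

Yao, Y. and Domke, J. (2023). Discriminative calibration: Check Bayesian computation from simulations and flexible classifier. *NeurIPS*.
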